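# A Central Limit Theorem and a Consistent Bootstrap for the Group Symmetry Process of an Arbitrary Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sakhanenko (2009) tests whether a distribution becomes invariant under a compact group after an unknown affine transformation. Her limit theorems need a smooth density and an asymptotically linear estimator of the transformation. We construct an estimator with which both requirements can be dropped. For every compact linear group and every distribution on $\mathbb R^d$, the centered symmetry process and its symmetrized bootstrap have Gaussian limits, which coincide under symmetry. The process is indexed, in the coordinates of the data, by a bounded affine invariant class of VC type. If the class characterizes distributions, the test is consistent against every asymmetric distribution. It then also has the nominal asymptotic level at every symmetric distribution on whose support the group acts nontrivially. The results are pointwise in the distribution, and the estimator is not affine equivariant.

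**Keywords:** symmetric distributions; empirical process; adaptive estimation; bootstrap

**Classification:** MSC 62G10, 60F17, 62G09

## 1. Introduction

Fix a compact group $\mathcal S$ of linear transformations of $\mathbb R^d$. A distribution $P$ is *$\mathcal S$-symmetric* if some nonsingular affine map $A$ sends it to an $\mathcal S$-invariant distribution. The group $\{\pm I\}$ gives central symmetry, and the orthogonal group gives ellipsoidal symmetry. Sign changes, permutations and the groups of regular polygons are further examples. The problem is to test this property from an i.i.d. sample $X_1,\dots,X_n$ drawn from $P$.

Sakhanenko [1], extending [2], standardizes the sample by an estimator $A_n$ and compares the empirical distribution of the residuals with its average over the group. She proves that the resulting process, indexed by a semialgebraic subgraph class, has a Gaussian limit, and that a symmetrized bootstrap reproduces the null limit. Three conditions are imposed.

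- (S1) $P$ has a bounded $C^1$ density whose gradient is $O(|x|^{-c})$ for some $c>d+1$.
- (S2) The class is uniformly bounded. For all $\varepsilon,R>0$, the Lebesgue measure of the set of points $|x|\le R$ such that $f$ oscillates by at least $\varepsilon$ within distance $\delta$ of $x$ tends to zero with $\delta$, uniformly in $f$.
- $A_n$ is an asymptotically linear, $\sqrt n$-consistent estimator of a fixed map $A_0$.

The first condition excludes atoms, singular distributions and discontinuous densities. The last is problematic even for normal data. The mean and the covariance determine $A_0$ only up to an orthogonal factor, and $P$ may be symmetric in a continuum of ways.

Tests for group invariance and related symmetry models are studied in [3–6], and continuous distributions on the line in [7]. Later work with estimated parameters retains regularity conditions. The ellipsoidal symmetry test of Albisetti, Balabdaoui and Holzmann [8] assumes a continuous density and fourth moments. The kernel test of Tang and Li [9] assumes a density and finite moments. Cholaquidis, Cuesta-Albertos, Fraiman and Hernández-Banadik [10] obtain a Gaussian limit and a valid bootstrap for an orthogonal reflection in an unknown mirror. They use finitely many projections, and assume fourth moments, a spectral gap and differentiable projected distribution functions.

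We show that, for a suitable estimator, the two limit theorems of [1] hold for **every compact linear group and every $P$**. No density, moment, identifiability or full-dimensionality condition is used. The process is indexed in the coordinates of the data, which does not change the test statistic for affine invariant classes such as half-spaces. The residual indexing of [1] is recovered under (S2) for every absolutely continuous $P$. We know of no earlier result of this generality, even for ellipsoidal symmetry. The estimator matters: with the sample mean the statistic can diverge under symmetry (Section 4).

The closest precedent is Stone's theorem [11], by which one estimator of a center on the line is efficient for all symmetric distributions, including those with infinite Fisher information; see also Lo [12]. That accuracy is not enough here, because an arbitrarily small error in the center displaces an atom. We therefore first estimate the path that the process would follow with an ideal estimator, and then choose $A_n$ to match this path in the supremum norm.

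Several tools are borrowed. The path estimate is a smoother with a diffuse prior on a finite-dimensional component, as in Wahba [13], and resembles the regularized moment method of [14]. The matching step is a minimum distance fit in the spirit of [15]. We also use Gårding's smoothing on a Lie group [16] and the classical rigidity of compact subgroups [17].

Section 2 defines the process and the estimator. Section 3 states the results, and Section 4 illustrates them. Section 5 contains the proofs, Section 6 the closing remarks, and the Appendix two auxiliary constructions.

## 2. Notations and Preliminaries

Let $G$ be the group of nonsingular affine maps of $\mathbb R^d$, viewed as matrices of order $d+1$, and let $\mathfrak g$ be its Lie algebra. The symbol $|\cdot|$ denotes Euclidean and $\ell_2$ norms, and $\|\cdot\|_2$ is the norm of $L_2(P)$. For a finite signed measure $\mu$ write $\mu(f)=\int f\,d\mu$ and $(g\mu)(f)=\mu(f\circ g)$. The measure with $P$-density $\chi$ is $\chi P$.

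Let $m$ be the Haar probability measure on $\mathcal S$. For $A\in G$ put
$$\rho_A(S)=A^{-1}SA,\qquad M_Af=\int f\circ\rho_A(S)\,m(dS),\qquad (M_A\mu)(f)=\mu(M_Af).$$
Then $P$ is $\mathcal S$-symmetric exactly when $\mathcal A_P=\{A:M_AP=P\}$ is nonempty. For $A\in\mathcal A_P$, the operator $M_A$ is an orthogonal projection in $L_2(P)$.

**The class of functions.** Let $\mathcal F_{\rm aff}=\{f\circ g:f\in\mathcal F,\ g\in G\}$. Our only assumption is the following.

**(F)** The functions in $\mathcal F$ are Borel and bounded by 1. The class $\mathcal F_{\rm aff}$ satisfies the usual measurability conditions [18] and is of VC type: its $L_2(Q)$ covering numbers are at most $(C/\varepsilon)^v$, uniformly in $Q$.

Affine substitutions preserve the degree and order of a semialgebraic set. Hence (F) covers, after rescaling, the bounded semialgebraic subgraph classes of [1].

Let $\mathcal H$ consist of the indicators of closed half-spaces, and let $\mathcal G=\mathcal F_{\rm aff}\cup\mathcal H\cup\{1\}$. Set
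$$\|\mu\|=\sup_{f\in\mathcal G}|\mu(f)|,\qquad \|\mu\|_*=\sup_{f,f'\in\mathcal G}|\mu(ff')|.$$
The norms $\|\cdot\|_{\mathcal H}\le\|\cdot\|\le\|\cdot\|_*$ are $G$-invariant, and each $M_A$ is a contraction for them. These operators extend to the closure $\mathbb B$ of the finite signed measures in $\ell^\infty(\mathcal G)$. Let $\mathbb B_P$ be the closure of $\{\chi P:\chi\in L_1(P)\}$ in $\mathbb B$. Its elements are uniformly $L_2(P)$-continuous on $\mathcal G$.

We use three standard facts. Let $W_n$ be the empirical process of $n$ draws from a distribution $Q_n$.

- $\mathbb E\|W_n\|_*$ is bounded by a constant depending only on $\mathcal G$ [18, Theorem 2.14.1].
- If $\|Q_n-P\|_*\to0$, then $W_n$ converges weakly in $\ell^\infty(\mathcal G)$ to the $P$-Brownian bridge $W_P$ [18, Theorem 2.8.9].
- A tight centered Gaussian element lies almost surely in the closure of its Cameron–Martin space [19, Theorem 3.6.1]. Thus $W_P\in\mathbb B_P$.

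Probabilities are outer probabilities where necessary, and $\Rightarrow$ denotes weak convergence.

**The process.** Let $P_n$ be the empirical measure, and put
$$z_n(Q,A)=\sqrt n\,(Q-M_AQ),\qquad \zeta_n=z_n(P_n,A_n).$$
The process of [1] is $\xi_n(f)=\zeta_n(f\circ A_n)$, $f\in\mathcal F$. If $\mathcal F$ is affine invariant, $\xi_n$ and $\zeta_n$ have the same supremum norm over $\mathcal F$.

**The limit.** Call $\psi\in L_2(P)$ an *affine score* if, for some $U\in\mathfrak g$,
$$e^{tU}P-P=\int_0^te^{uU}(\psi P)\,du\qquad(t\in\mathbb R).\tag{1}$$
For a smooth positive density $p$, this means $\psi=-\operatorname{div}(pU)/p$, with $U$ read as an affine vector field. By Lemma 1 below, the affine scores form a finite-dimensional space $\mathcal T$, possibly $\{0\}$.

Given $A_0\in\mathcal A_P$, let $\psi_1,\dots,\psi_q$ be an orthonormal basis of $\mathcal T_0=\{\psi\in\mathcal T:M_{A_0}\psi=0\}$. Define
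$$Nf=f-M_{A_0}f-\sum_{i=1}^qP(f\psi_i)\psi_i,\qquad \zeta_{P,A_0}(f)=W_P(Nf).\tag{2}$$
The operator $N$ is an orthogonal projection, and $\zeta_{P,A_0}$ is a tight centered Gaussian element of $\mathbb B_P$.

**The estimator.** The Appendix constructs a fixed map $\Phi=(c_i\phi_i)_{i\ge1}:\mathbb R^d\to\ell_2$, with $c_i>0$ and $\sum c_i^2\le1$, that has these properties.

- (Φ1) Each $\phi_i$ is continuous and is an average of functions in $\mathcal H$. The family $\{\phi_i\}$ is closed under composition with those $g\in G$ that have rational entries.
- (Φ2) If $\mu(\Phi)=0$, then $\mu=0$.
- (Φ3) The map $g\mapsto(g\mu)(\Phi)$ is $C^2$. On each compact subset of $G$, its derivatives of order at most two are bounded by $C\|\mu\|_{\mathcal H}$.

Put $\lambda=\lambda_n=n^{-1/7}$. For a probability measure $Q$ define $D_Q:\mathfrak g\to\ell_2$ and an operator $R_Q$ on $\ell_2$ by
$$D_QU=\frac{d}{dt}(e^{tU}Q)(\Phi)\Big|_{t=0},\qquad R_Q=\big(Q(\Phi\otimes\Phi)+\lambda I+\lambda^{-1}D_QD_Q^*\big)^{-1}.$$

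Given $Q$ and an *anchor* $A^\circ\in G$, define $\mathsf A_n(Q,A^\circ)$ as follows. If the set $\mathcal A_n(Q)=\{A:\|z_n(Q,A)\|\le\log n\}$ is empty, take the identity. Otherwise carry out three steps.

1. Choose a pilot $\tilde A\in\mathcal A_n(Q)$ that minimizes $|A-A^\circ|$ to within $1/n$.
2. Form the target path
$$\gamma(f)=\big\langle Q(f\Phi),\,R_Q\,z_n(Q,\tilde A)(\Phi)\big\rangle,\qquad f\in\mathcal G.$$
3. Let $\mathsf A_n(Q,A^\circ)$ minimize over $A\in G$, to within $1/n$,
$$\|z_n(Q,A)-\gamma\|+\frac{\|z_n(Q,A)\|_*}{\log n}+|A-\tilde A|.\tag{3}$$

Our bounds hold for all choices of the approximate minimizers.

The anchor decides among the many elements of $\mathcal A_P$. Let $r=r_n=\lceil n^{1/3}\rceil$ and $\tau_r=r^{-1/2}\log r$. Using only $X_1,\dots,X_r$, form
$$E_n=\{A:\|P_r-M_AP_r\|_{\mathcal H}\le\tau_r\}.$$
The Appendix gives a fixed rule that assigns to each nonempty $E\subset G$ a point $\operatorname{sel}(E)$ of its closure, with $\operatorname{sel}(\emptyset)=I$. The estimator is
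$$A_n=\mathsf A_n\big(P_n,\operatorname{sel}(E_n)\big).$$

## 3. Main Results

**Theorem 1.** *Assume (F), and let $P$ be any Borel probability measure on $\mathbb R^d$.*

*(i) If $P$ is $\mathcal S$-symmetric, then $A_n$ converges in probability to the nonrandom element $A_0=\operatorname{sel}(\mathcal A_P)$ of $\mathcal A_P$, and*
$$\sup_{f\in\mathcal G}\Big|\zeta_n(f)-n^{-1/2}\sum_{j=1}^n(Nf)(X_j)\Big|\to0\quad\text{in probability}.\tag{4}$$
*In particular, $\zeta_n\Rightarrow\zeta_{P,A_0}$ in $\ell^\infty(\mathcal G)$.*

*(ii) If $P$ is not $\mathcal S$-symmetric, then $A_n=A_0:=I$ with probability tending to one. The process $\zeta_n-\sqrt n(P-M_IP)$ converges weakly to the Gaussian process $f\mapsto W_P(f-M_If)$.*

Thus, under symmetry, not knowing $A_0$ affects the limit only through the directions of finite Fisher information.

The bootstrap resamples from the symmetrized empirical measure, as in [1]. Put $P_n^s=M_{A_n}P_n$ and $P^s=M_{A_0}P$. Let $\hat P_n$ be the empirical measure of $n$ conditionally independent draws from $P_n^s$. Each draw applies $\rho_{A_n}(S)$, with $S$ uniform on $\mathcal S$, to a randomly chosen observation. Set
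$$\hat A_n=\mathsf A_n(\hat P_n,A_n),\qquad \hat\zeta_n=z_n(\hat P_n,\hat A_n).$$
Let $d_{BL}$ be the bounded Lipschitz distance between laws on $\ell^\infty(\mathcal G)$, computed conditionally on the data.

**Theorem 2.** *Assume (F), and let $P$ be any Borel probability measure on $\mathbb R^d$. Then $\hat A_n\to A_0$ and $d_{BL}(\hat\zeta_n,\zeta_{P^s,A_0})\to0$ in probability. If $P$ is $\mathcal S$-symmetric, then $P^s=P$, so the limit is that of Theorem 1(i).*

Define $T_n=\|\zeta_n\|_{\mathcal F_{\rm aff}}$ and $\hat T_n=\|\hat\zeta_n\|_{\mathcal F_{\rm aff}}$. For $0<\alpha<1$, let $\hat t_{n,\alpha}$ be the conditional $(1-\alpha)$-quantile of $\hat T_n$. The class $\mathcal F$ *characterizes distributions* if two probability measures that agree on $\mathcal F$ are equal.

**Corollary 1.** *Assume (F), and let $\mathcal F$ characterize distributions.*

*(i) If $P$ is not $\mathcal S$-symmetric, then $\mathbb P\{T_n>\hat t_{n,\alpha}\}\to1$.*

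*(ii) If $P$ is $\mathcal S$-symmetric and $A_0X_1$ is not almost surely a fixed point of $\mathcal S$, then $\mathbb P\{T_n>\hat t_{n,\alpha}\}\to\alpha$.*

*(iii) Let $P$ be as in (ii), and let $\chi$ be bounded with $P(\chi)=0$. Under sampling from $(1+n^{-1/2}\chi)P$, the rejection probability tends to*
$$\mathbb P\{\|\zeta_{P,A_0}+(N\chi)P\|_{\mathcal F_{\rm aff}}>t_\alpha\},$$
*where $t_\alpha$ is the $(1-\alpha)$-quantile of $\|\zeta_{P,A_0}\|_{\mathcal F_{\rm aff}}$.*

The condition in (ii) holds whenever $\mathcal S\ne\{I\}$ and $P$ is not carried by a hyperplane. When it fails, the limit process is zero.

**Corollary 2.** *Assume (F) and (S2), and let $P$ be absolutely continuous. Then the weak convergence statements of Theorems 1 and 2 also hold in $\ell^\infty(\mathcal F)$ for $\xi_n(f)=\zeta_n(f\circ A_n)$ and $\hat\xi_n(f)=\hat\zeta_n(f\circ\hat A_n)$, with the limits evaluated at $f\circ A_0$.*

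## 4. Detailed Example

We consider a single reflection and take $\mathcal F=\mathcal H$.

First let $d=1$ and $\mathcal S=\{\pm1\}$. Let $P$ be the equal mixture of a unit mass at 0 and the standard normal law. If the center is estimated by the sample mean $\bar X$, the atom lies strictly on one side of $\bar X$ almost surely for large $n$. Therefore
$$T_n\ge\tfrac12\sqrt n\,\big|P_n\{x<\bar X\}-P_n\{x>\bar X\}\big|\sim\tfrac14\sqrt n .$$
So (S1) cannot simply be deleted from the theorem of [1]. With our estimator, $T_n$ converges in law for this $P$.

For the uniform law on $[-1,1]$, every nonzero affine vector field moves an endpoint, so $\mathcal T=\{0\}$. The same is true of every purely atomic law, since scores vanish at atoms (see the proof of Corollary 1). For such symmetric laws, (4) says that $\zeta_n$ is uniformly close to the process computed with the true center.

Now let $d=2$, let $\mathcal S$ be generated by $(x_1,x_2)\mapsto(-x_1,x_2)$, and let $P$ be standard normal. Every line through the origin is a mirror. If the fitted reflection were equivariant under rotations of the sample, its law would be invariant under conjugation by rotations, and it could not converge to a constant. Hence no equivariant estimator satisfies the assumption of [1] here.

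Theorem 1 still applies. The space $\mathcal T$ consists of the centered polynomials of degree at most two. In orthonormal coordinates in which the selected mirror is $\{x_1=0\}$,
$$Nf(x)=\tfrac12\big(f(x_1,x_2)-f(-x_1,x_2)\big)-P(fx_1)\,x_1-P(fx_1x_2)\,x_1x_2 .$$

## 5. Proofs

Write $D=D_P$ and $R=R_P$. Define $J:L_2(P)\to\ell_2$ by $J\psi=P(\psi\Phi)$. Then $J^*y=\langle\Phi,y\rangle$ and $JJ^*=P(\Phi\otimes\Phi)$. By (Φ2), $J$ is injective and the $\phi_i$ span a dense subspace of $L_1(P)$. By (Φ1), $|\mu(\Phi)|\le\|\mu\|_{\mathcal H}$.

**Lemma 1.** *(a) Relation (1) holds if and only if $DU=J\psi$. Hence $\mathcal T$ is a finite-dimensional linear space, $U=U_\psi$ can be chosen linearly in $\psi$, and $\ker D=\{U:e^{tU}P=P\text{ for all }t\}$.*

*(b) If $g_j\to k$ in $G$ and $\|g_jP-P\|_*\to0$, then $g_jh\to kh$ uniformly for $h$ in compact subsets of $\mathbb B_P$.*

*(c) We have $\|e^{U_\psi}P-P\|_*\le\|\psi\|_2$, and $\|e^{U_\psi}P-P-\psi P\|=o(\|\psi\|_2)$ as $\psi\to0$ in $\mathcal T$.*

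*Proof.* (a) Evaluating (1) at $\Phi$ and differentiating at zero gives $DU=J\psi$. Conversely, suppose $DU=J\psi$. By (Φ1),
$$\frac d{dt}P(\phi_i\circ g\circ e^{tU})\Big|_{t=0}=P(\psi\cdot\phi_i\circ g)$$
for rational $g$, and by (Φ3) this extends to all $g$. Take $g=e^{uU}$ and integrate in $u$. The two sides of (1) then agree on $\Phi$, and (Φ2) applies.

(b) Evaluation at $\Phi$ shows that $kP=P$. The $g_j$ are isometries, so it suffices to treat $h=\phi_iP$. In that case $g_jh=(\phi_i\circ g_j^{-1})\,g_jP$. By (Φ1), this is within $\|g_jP-P\|_*$ of $(\phi_i\circ g_j^{-1})P$. The latter measure converges in total variation to $(\phi_i\circ k^{-1})P=kh$.

(c) The inequality follows from (1). Also by (1),
$$e^{U_\psi}P-P-\psi P=\int_0^1\big(e^{uU_\psi}(\psi P)-\psi P\big)\,du .$$
Apply (b) to the compact set $\{\psi P:\psi\in\mathcal T,\ \|\psi\|_2=1\}$. ∎

Let $\pi$ be the orthogonal projection onto $\mathcal T$. If $kP=P$, applying $k$ to (1) shows that $\psi\circ k^{-1}\in\mathcal T$ for $\psi\in\mathcal T$. Thus $\pi$ commutes with $M_{A_0}$ for $A_0\in\mathcal A_P$, and $N=(I-M_{A_0})(I-\pi)$.

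The next lemma replaces an identifiability assumption.

**Lemma 2.** *Let $A_0\in\mathcal A_P$. Every $A$ in a neighborhood of $A_0$ can be written as $A=A'e^V$, with $A'\in\mathcal A_P$ and*
$$|V|\le C\eta,\qquad |(P-M_AP)(\Phi)-DV|\le C\eta^2,\qquad\text{where }\eta=\|P-M_AP\|_{\mathcal H}.$$
*In particular, $|A-A'|\le C\eta$.*

*Proof.* Put $\rho=\rho_{A_0}$, and let $\mathcal S$ act on $\mathfrak g$ through conjugation by $\rho(S)$. Let $\mathfrak z$ be the fixed subspace. By Lemma 1(a), $\mathfrak k=\ker D$ is invariant. Since $\mathcal S$ is compact, $\mathfrak z+\mathfrak k$ has an invariant complement $\mathfrak m$.

By the submersion theorem, each $A$ near $A_0$ equals $A_0e^Ze^Yk$, with small $Z\in\mathfrak z$ and $Y\in\mathfrak m$, and with $k\in\exp\mathfrak k$ close to $I$. Set $A'=A_0e^Zk$ and $V=k^{-1}Yk$. Then $A=A'e^V$. Moreover, $\rho_{A'}=k^{-1}\rho k$ preserves $P$, so $A'\in\mathcal A_P$.

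Put $V_S=k^{-1}\rho(S)Y\rho(S)^{-1}k$. Then $\rho_A(S)P=e^{-V}e^{V_S}P$. The Haar average of $\rho(S)Y\rho(S)^{-1}$ belongs to $\mathfrak m\cap\mathfrak z=\{0\}$, so $\int V_S\,m(dS)=0$. Taylor's formula and (Φ3) give
$$(P-M_AP)(\Phi)=DV+O(|V|^2).$$
As $D$ is injective on $\mathfrak m$ and $k$ is close to $I$, we have $|DV|\ge c|V|$. The left side has norm at most $\eta$. Hence $|V|\le C\eta$ in a small enough neighborhood. ∎

**Lemma 3.** *If $\inf_A\|P-M_AP\|_{\mathcal H}=0$, then $P$ is $\mathcal S$-symmetric.*

*Proof.* Choose $B_j$ with $\|P-M_{B_j}P\|_{\mathcal H}\to0$, and put $\rho_j=\rho_{B_j}$. Since $M_{B_j}P$ is $\rho_j$-invariant,
$$\sup_S\|\rho_j(S)P-P\|_{\mathcal H}\to0.\tag{5}$$

Let $F$ be the smallest affine subspace with $P(F)=1$. Let $\beta$ be the supremum of $P(H)$ over hyperplanes $H$ not containing $F$. Then $\beta<1$. Otherwise a limit of normalized affine functions on $F$ would be nonzero and would vanish $P$-almost surely.

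If $\|gP-P\|_{\mathcal H}<(1-\beta)/2$, then $P(g^{-1}H)>\beta$ for every hyperplane $H\supset F$. This forces $gF=F$. Hence, for large $j$, $\rho_j$ restricts to an affine action $\sigma_j$ on $F$. Fix affine coordinates on $F$.

The matrices $\sigma_j(S)$ are bounded uniformly in $j$ and $S$. If not, along a subsequence some coordinate $\ell_j$ of some $\sigma_j(S_j)$ would satisfy $|\ell_j|\to\infty$ and $\ell_j/|\ell_j|\to\ell\not\equiv0$. Then $|\ell_j(x)|\to\infty$ on $\{\ell\neq0\}$, a set of positive measure. This contradicts (5).

The entries of $\sigma_j(S)$ lie in the finite-dimensional space spanned by 1 and the entries of $S$. So a subsequence converges uniformly to a continuous homomorphism $\sigma$, which preserves $P$ by (5). The affine maps
$$a_j=\int\sigma_j(S)\sigma(S)^{-1}m(dS)$$
tend to the identity and satisfy $\sigma_j(S)a_j=a_j\sigma(S)$. For one large $j$, extend $a_j$ to an element $a\in G$. Then $\rho_{B_ja}$ restricts to $\sigma$ on $F$, so $B_ja\in\mathcal A_P$. ∎

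**Lemma 4.** *Let $K_\lambda=J^*RJ$. For $f\in L_2(P)$ and $U\in\mathfrak g$,*
$$\|K_\lambda f\|_2\le\|f\|_2,\qquad |RJf|\le\lambda^{-1/2}\|f\|_2,\qquad \|J^*RDU\|_2\le\lambda^{1/2}|U|.\tag{6}$$
*Moreover, $K_\lambda\to I-\pi$ strongly as $\lambda\to0$.*

*Proof.* The operator $R^{-1}$ dominates each of $JJ^*$, $\lambda I$ and $\lambda^{-1}DD^*$. Hence $R^{1/2}J$, $R^{1/2}$ and $R^{1/2}D$ have norms at most $1$, $\lambda^{-1/2}$ and $\lambda^{1/2}$, respectively. This gives (6).

If $\psi\in\mathcal T$, then $J\psi=DU_\psi$, and $K_\lambda\psi\to0$ by (6).

If $f\perp\mathcal T$, put $y=RJf$. Then $J(f-K_\lambda f)-\lambda y$ lies in the range of $D$, and $\lambda|y|\to0$. That range is finite-dimensional, so every weak limit point $f'$ of $K_\lambda f$ satisfies $f-f'\in\mathcal T$. Thus $\|f'\|_2^2=\|f\|_2^2+\|f-f'\|_2^2$. Since $\|f'\|_2\le\|f\|_2$, we get $f'=f$. Weak convergence together with $\|K_\lambda f\|_2\le\|f\|_2$ gives strong convergence. ∎

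One proposition covers both the original sample and the bootstrap. It also holds along subsequences.

**Proposition 1.** *Let $A_0\in\mathcal A_P$. Let $Q_n$ be nonrandom probability measures, and let $B_n\in\mathcal A_{Q_n}$ and $A_n^\circ\in G$ be nonrandom. With $h_n=\sqrt n(Q_n-P)$, assume*
$$B_n\to A_0,\qquad |A_n^\circ-B_n|\le\lambda_n,\qquad h_n\to h\in\mathbb B_P,\qquad \|h_n\|_*=o(\log n).\tag{7}$$
*Let $\mathbb Q_n$ be the empirical measure of $n$ independent draws from $Q_n$, and let $W_n=\sqrt n(\mathbb Q_n-Q_n)$. Let $\bar Q_n$ be obtained from $\mathbb Q_n$ by replacing at most $r_n$ of the points arbitrarily. Put $\bar A_n=\mathsf A_n(\bar Q_n,A_n^\circ)$ and $\bar\zeta_n=z_n(\bar Q_n,\bar A_n)$. Then*
$$\bar A_n\to A_0\ \text{in probability},\qquad \|\bar\zeta_n\|_*=o_p(\log n),\qquad \bar\zeta_n\Rightarrow\zeta_{P,A_0}.$$
*If $Q_n=P$, then also $\|\bar\zeta_n-W_n\circ N\|\to0$ in probability.*

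*Proof.* Write
$$z(A)=z_n(\bar Q_n,A),\qquad \bar W_n=\sqrt n(\bar Q_n-Q_n),\qquad H_n=\bar W_n+h_n .$$
Then $\|\bar W_n-W_n\|_*=O(n^{-1/6})$, $W_n\Rightarrow W_P$ and $\|H_n\|_*=o_p(\log n)$.

*Step 1: the target does not feel the error of the pilot.* We have $z(B_n)=(I-M_{B_n})\bar W_n$. So, with probability tending to one, $B_n\in\mathcal A_n(\bar Q_n)$, and then $|\tilde A-B_n|\le2\lambda+1/n$. For every $A$,
$$z(A)=\sqrt n(P-M_AP)+(I-M_A)H_n .$$
Hence $\|P-M_AP\|=O_p(n^{-1/2}\log n)$ for both $A=\tilde A$ and $A=B_n$. Apply Lemma 2 at these two points. By (Φ3), $(M_{\tilde A}H_n-M_{B_n}H_n)(\Phi)=O_p(\lambda\log n)$. Subtracting the two expansions gives
$$z(\tilde A)(\Phi)=W_n(\Phi-M_{B_n}\Phi)+DU_n+O_p(\lambda\log n),\qquad |U_n|=O_p(\log n).\tag{8}$$

By (Φ1) and (Φ3), replacing $Q$ by $P$ changes each of $Q(f\Phi)$, $Q(\Phi\otimes\Phi)$ and $D_Q$ by at most $C\|Q-P\|_*$ in norm, uniformly in $f\in\mathcal G$. Since $\|R_Q\|\le\lambda^{-1}$, the resolvent identity gives $\|R_Q-R\|\le C\lambda^{-3}\|Q-P\|_*$. Also $|z(\tilde A)(\Phi)|\le\log n$. Therefore, uniformly on $\mathcal G$,
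$$\gamma(f)=\langle RJf,\,z(\tilde A)(\Phi)\rangle+O_p(\lambda^{-3}n^{-1/2}\log^2n).$$
The remainder tends to zero because $\lambda^{-3}=n^{3/7}$. Define the continuous function
$$N_nf=\langle RJf,\ \Phi-M_{B_n}\Phi\rangle=(I-M_{B_n})K_\lambda f.$$
By (6), the last two terms in (8) contribute $O_p(\lambda^{1/2}\log n)$ to $\gamma$. We obtain
$$\|\gamma-W_n\circ N_n\|\to0\quad\text{in probability}.\tag{9}$$

*Step 2: convergence of the target.* We show that
$$(W_n,\,W_n\circ N_n)\Rightarrow(W_P,\,\zeta_{P,A_0})\quad\text{in }\ell^\infty(\mathcal G)^2.\tag{10}$$

Since $\|P-M_{B_n}P\|\le2\|Q_n-P\|=O(n^{-1/2})$, Lemma 2 provides $B_n'\in\mathcal A_P$ with $|B_n-B_n'|=O(n^{-1/2})$. By (6), and by (Φ3) applied to point masses,
$$\sup_x\big|N_nf(x)-(I-M_{B_n'})K_\lambda f(x)\big|\le C(n\lambda)^{-1/2}\|f\|_2.$$
The orthogonal projections $M_{B_n'}$ converge to $M_{A_0}$ on bounded continuous functions, and hence strongly in $L_2(P)$. Lemma 4 now shows that $N_nf\to Nf$ in $L_2(P)$ and that $\|N_nf\|_2\le(1+o(1))\|f\|_2$, with $o(1)$ independent of $f$.

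By (Φ1) and (6), $N_nf$ is a mixture of functions in $\mathcal H$ with respect to a signed measure of total variation at most $2\lambda^{-1/2}\|f\|_2$. For any probability measure $Q$ it follows that
$$|(Q-P)(N_nf\cdot N_nf')|\le4\lambda^{-1}\|Q-P\|_*\|f\|_2\|f'\|_2\qquad(f,f'\in L_2(P)).\tag{11}$$
Similarly, $|(Q-P)(f'N_nf)|\le2\lambda^{-1/2}\|Q-P\|_*$ for $f,f'\in\mathcal G$. Taking $Q=Q_n$ shows that all covariances in (10) converge to the stated limits. The summands are bounded by $2\lambda^{-1/2}=o(\sqrt n)$, so Lindeberg's theorem gives finite-dimensional convergence.

For tightness, take $Q=\mathbb Q_n$ in (11). For large $n$ and all $f\in L_2(P)$,
$$\mathbb Q_n\big((N_nf)^2\big)\le\Lambda_n^2\|f\|_2^2,\qquad \Lambda_n^2=2+4\lambda^{-1}\|\mathbb Q_n-P\|_*,$$
and $\mathbb E\Lambda_n$ is bounded. Given the sample, the Rademacher symmetrization of $W_n\circ N_n$ is therefore subgaussian for the metric $\Lambda_n\|f-f'\|_2$. The symmetrization inequality and Dudley's entropy bound [18, Lemma 2.3.1 and Corollary 2.2.8], together with (F), yield
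$$\mathbb E\sup_{f,f'\in\mathcal G,\ \|f-f'\|_2\le\delta}|W_n(N_nf-N_nf')|\le C\int_0^\delta\sqrt{\log(C/\varepsilon)}\,d\varepsilon .$$
This proves (10).

If $Q_n=P$, then $W_n(N_nf-Nf)\to0$ in mean square for each $f$. By (2), $W_n\circ N$ is also asymptotically equicontinuous. In this case, therefore,
$$\|W_n\circ N_n-W_n\circ N\|\to0\quad\text{in probability}.\tag{12}$$

*Step 3: the target can be matched.* By (2), $\zeta_{P,A_0}-(I-M_{A_0})W_P$ belongs almost surely to the finite-dimensional space $\{\psi P:\psi\in\mathcal T_0\}$. Apply the continuous mapping theorem to the distance from this space. By (9) and (10), there are random $\theta_n\in\mathcal T_0$ with $\|\theta_n\|_2=O_p(1)$ and
$$\gamma=(I-M_{A_0})(W_n+\theta_nP)+o_p(1)\quad\text{in }\mathbb B.\tag{13}$$

Set $a=\exp(n^{-1/2}U_{\theta_n})$ and $A^\dagger=B_na$. Since $M_{B_n}Q_n=Q_n$,
$$z(A^\dagger)=a^{-1}(I-M_{B_n})Z_n,\qquad Z_n=\sqrt n(aP-P)+(ah_n-h_n)+a\bar W_n.\tag{14}$$

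By Lemma 1(b,c), $a$ and $a^{-1}$ tend to the identity in probability, uniformly on compact subsets of $\mathbb B_P$. Next, $\sup_S\|\rho_{B_n}(S)P-P\|_*\le2\|Q_n-P\|_*\to0$. Lemma 1(b) and the compactness of $\mathcal S$ then show that $M_{B_n}\to M_{A_0}$ uniformly on such subsets.

All these operators are contractions, and $M_{A_0}$ preserves $\mathbb B_P$. The sequences $h_n$, $\bar W_n$ and $\theta_nP$ are asymptotically concentrated near compact subsets of $\mathbb B_P$. With Lemma 1(c), we obtain $Z_n=\theta_nP+W_n+o_p(1)$. By (13) and (14), it follows that $\|z(A^\dagger)-\gamma\|=o_p(1)$. Furthermore,
$$\|z(A^\dagger)\|_*\le2\big(\|\theta_n\|_2+2\|h_n\|_*+\|\bar W_n\|_*\big)=o_p(\log n),$$
and $|A^\dagger-\tilde A|=o_p(1)$.

Thus the criterion (3) is $o_p(1)$ at $A^\dagger$, and hence also at $\bar A_n$. Each of its three terms tends to zero there. Together with (9), (10) and (12), this proves the proposition. ∎

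**Proof of Theorem 1.** (i) Let $\Omega_n$ be the event $\{\|P_r-P\|_{\mathcal H}\le\tau_r/2\}$. It depends only on $X_1,\dots,X_r$, and its probability tends to one. On $\Omega_n$,
$$\mathcal A_P\subset E_n\subset\{A:\|P-M_AP\|_{\mathcal H}\le2\tau_r\}.$$
By property (15) of the Appendix, $A_n^\circ=\operatorname{sel}(E_n)$ tends to $A_0\in\mathcal A_P$ uniformly on $\Omega_n$. Choose a point of $E_n$ within $1/n$ of $A_n^\circ$ and apply Lemma 2 to it. This gives $B_n\in\mathcal A_P$ with
$$|A_n^\circ-B_n|\le C\tau_r+1/n\le\lambda_n$$
for large $n$.

Condition on $X_1,\dots,X_r$. Let $\mathbb Q_n$ be the empirical measure of $X_{r+1},\dots,X_n$ together with $r$ fresh independent observations. Proposition 1 applies with $Q_n=P$ and $\bar Q_n=P_n$, for every sequence of conditioning values in $\Omega_n$. Its conclusions therefore hold uniformly over those values, and hence unconditionally. In particular,
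$$A_n\to A_0,\qquad \|\zeta_n-W_n\circ N\|\to0,\qquad \|\zeta_n\|_*/\log n\to0$$
in probability. Replacing the fresh observations by $X_1,\dots,X_r$ changes $W_n\circ N$ by $O_p(\sqrt{r/n})$. This proves (4).

(ii) By Lemma 3, $\delta=\inf_A\|P-M_AP\|>0$. For all $A$,
$$\|z_n(P_n,A)\|\ge\sqrt n\,(\delta-2\|P_n-P\|).$$
So $\mathcal A_n(P_n)$ is empty with probability tending to one. On that event, $\zeta_n-\sqrt n(P-M_IP)=(I-M_I)\sqrt n(P_n-P)$, which has the stated limit. ∎

**Proof of Theorem 2.** Put $h_n=\sqrt n(P_n^s-P^s)$. In the symmetric case, $h_n=\sqrt n(P_n-P)-\zeta_n$. In the asymmetric case, $h_n=M_I\sqrt n(P_n-P)$ with probability tending to one. Here $M_I$ maps $\mathbb B_P$ into $\mathbb B_{P^s}$, because $M_I(\chi P)$ is absolutely continuous with respect to $M_IP$. In both cases, the preceding proof shows that $\|h_n\|_*=o_p(\log n)$ and that $h_n$ is asymptotically concentrated near compact subsets of $\mathbb B_{P^s}$.

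Fix $\varepsilon>0$. There are a compact set $\mathcal C\subset\mathbb B_{P^s}$ and numbers $\varepsilon_n\to0$ such that, for large $n$, the event
$$\operatorname{dist}(h_n,\mathcal C)\le\varepsilon_n,\qquad \|h_n\|_*\le\varepsilon_n\log n,\qquad |A_n-A_0|\le\varepsilon_n$$
has probability at least $1-\varepsilon$.

Any sequence of data sets from these events has a subsequence satisfying (7), with $P^s$ in place of $P$, with $Q_n=P_n^s$, and with $B_n=A_n^\circ=A_n$. Along this subsequence, Proposition 1 gives $\hat A_n\to A_0$ in conditional probability and $d_{BL}(\hat\zeta_n,\zeta_{P^s,A_0})\to0$. So these convergences are uniform on the events. As $\varepsilon$ was arbitrary, the theorem follows. ∎

**Proof of Corollary 1.** (i) Theorem 2 gives $\hat t_{n,\alpha}=O_p(1)$. Theorem 1 gives $T_n/\sqrt n\to\|P-M_IP\|_{\mathcal F_{\rm aff}}>0$.

(ii) We first check that every affine score vanishes at every atom $x$. By (1), the function $t\mapsto P\{e^{-tU}x\}$ is continuous. Since there are only countably many atoms, the flow must fix $x$. Evaluating (1) on $\{x\}$ then gives $\psi(x)=0$.

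By assumption, some $s=\rho_{A_0}(S)$ moves a set of positive measure. All functions $u-u\circ s^{-1}$ lie in the kernel of $M_{A_0}$. If $s$ moves an atom $x$, then $u=1_{\{x\}}$ gives a nonzero function fixed by $N$. Otherwise there is an atomless ball $O$ with $P(O)>0$ and $sO\cap O=\emptyset$. Functions $u$ supported in $O$ then give an infinite-dimensional subspace of that kernel. In either case $N\neq0$.

Take $\chi_0\ne0$ in the range of $N$. It has mean zero, so the normalized measures $\chi_0^+P$ and $\chi_0^-P$ differ on some $f\in\mathcal F$. Hence $P(\chi_0Nf)=P(\chi_0f)\ne0$, and the Gaussian limit is nonzero on $\mathcal F_{\rm aff}$.

The norm of a nonzero tight centered Gaussian element has a continuous distribution function [20]. This function is strictly increasing on $[0,\infty)$, since the support of the element is a linear space. Theorems 1 and 2 now give $\hat t_{n,\alpha}\to t_\alpha$ in probability, and (ii) follows.

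(iii) The alternatives are contiguous, so still $\hat t_{n,\alpha}\to t_\alpha$. By (4) and Le Cam's third lemma, $\zeta_n\Rightarrow\zeta_{P,A_0}+(N\chi)P$. The shift belongs to the Cameron–Martin space, so the limiting norm has no atom at $t_\alpha$. ∎

**Proof of Corollary 2.** On a bounded set, $A$ and $A_0$ are uniformly close when $A$ is close to $A_0$. Thus (S2) and absolute continuity give
$$\sup_{f\in\mathcal F}\|f\circ A-f\circ A_0\|_2\to0\qquad\text{as }A\to A_0.$$
The same holds in $L_2(P^s)$, since $P^s$ is absolutely continuous. The limits lie in $\mathbb B_P$ and $\mathbb B_{P^s}$, so the processes are asymptotically equicontinuous for these metrics. We may therefore replace $A_n$ and $\hat A_n$ by $A_0$ in the indices. In the case of Theorem 1(ii), $A_n=A_0$ with probability tending to one. ∎

## 6. Conclusion

With a suitably constructed estimator, the central limit theorem and the bootstrap theorem for the group symmetry process need no condition on the distribution. Under symmetry, the limit is the Brownian bridge with the invariant functions and the affine scores projected out.

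The result has limitations. It concerns one particular estimator, whereas [1] allows any asymptotically linear estimator under smoothness. That estimator is not affine equivariant and depends on the order of the observations. Section 4 shows that equivariance is in general incompatible with convergence to a fixed $A_0$. The convergence is pointwise in $P$, and we claim no uniform or finite-sample control of the level. The tuning sequences were chosen for the proof, and we have not studied efficient computation of (3).

## 7. Appendix

**Construction of $\Phi$.** Fix $f_0\in\mathcal H$. Let $\kappa_j$ be smooth probability densities with respect to a right Haar measure on $G$, with compact supports shrinking to $I$. Enumerate as $\phi_1,\phi_2,\dots$ the functions
$$x\mapsto\int f_0(ugx)\,\kappa_j(u)\,du,\qquad j\ge1,\quad g\in G\text{ rational}.$$
If $\phi_i$ corresponds to $(j,g)$, a change of variables gives
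$$(g'\mu)(\phi_i)=\int\mu(f_0\circ u)\,\kappa_j\big(u(gg')^{-1}\big)\,du .$$
This is smooth in $g'$, and its derivatives are locally bounded by constants times $\|\mu\|_{\mathcal H}$. Taking point masses and translations shows that $\phi_i$ is continuous, so (Φ1) holds.

Exhaust $G$ by increasing compact sets whose interiors cover $G$. Choose $0<c_i\le2^{-i}$ so that, on the $i$th set, the derivatives of $g'\mapsto c_i(g'\mu)(\phi_i)$ of order at most three are bounded by $2^{-i}\|\mu\|_{\mathcal H}$. This gives (Φ3).

Suppose $\mu(\Phi)=0$. By continuity, $\int\mu(f_0\circ ug)\kappa_j(u)\,du=0$ for all $j$ and all $g\in G$. Letting $j\to\infty$ shows that $\mu$ vanishes on every half-space whose boundary has zero mass for the variation of $\mu$. All one-dimensional projections of $\mu$ are then zero. The Cramér–Wold theorem gives $\mu=0$, which is (Φ2).

**The selection rule.** Regard $G$ as an open subset of $\mathbb R^{d(d+1)}$. Enumerate the closed dyadic cubes contained in $G$, and order the children of each cube. For nonempty $E\subset G$, take the first cube that meets $E$, then its first child that meets $E$, and so on. Let $\operatorname{sel}(E)$ be the common point of the chosen cubes. It lies in the closure of $E$. For $E=E_n$, the event that a given cube meets $E$ is the projection of a Borel set, so the anchor is universally measurable.

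Suppose $\mathcal A_P\ne\emptyset$. This set is the zero set of the continuous function $A\mapsto|(P-M_AP)(\Phi)|$, so it contains $\operatorname{sel}(\mathcal A_P)$. For every $\varepsilon>0$ there is $\delta>0$ such that
$$\mathcal A_P\subset E\subset\{A:\|P-M_AP\|_{\mathcal H}\le\delta\}\quad\Longrightarrow\quad|\operatorname{sel}(E)-\operatorname{sel}(\mathcal A_P)|\le\varepsilon.\tag{15}$$

To see this, run the rule on $\mathcal A_P$ until the chosen cube has diameter at most $\varepsilon$. Only finitely many cubes have been passed over. They are compact and miss $\mathcal A_P$, so the continuous function above has a positive lower bound on their union. If $\delta$ is smaller than this bound, $E$ misses these cubes as well. Since $E\supset\mathcal A_P$, the rule makes the same choices for $E$ up to that stage.
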